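# Minimax Two-Stage Experiments under Cross-Cluster Interference and the Sparse-Mixture Detection Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how precise a two-stage experiment can be when interference crosses cluster boundaries and the cluster-level randomization may be chosen freely. Each of $n$ clusters receives one of two treatment policies, each unit has about $k$ ties scattered over other clusters, and no exposure mapping is assumed. For Erdős–Rényi ties, the minimax mean squared error for the overall effect, over all cluster-level laws and all estimators, has order $k/(n\eta_*)$. Here $\eta_*$ is a sparse-mixture detection boundary: the fraction of a unit's ties that can follow the other policy before their treatments reveal it. For fixed binary policies that are not both deterministic, the rate is $k^{3/2}/(n\sqrt{\log k})$. Inverse-probability-of-treatment weighting cannot beat $k^2/(n\log k)$ under any cluster-level law, and Bernoulli or complete randomization of clusters costs a factor exponential in $k$. When ties link households of growing size, the exponent of $k$ moves continuously from $3/2$ to $2$. The optimal rate is attained by giving one policy to a vanishing fraction of the clusters and applying marginal Radon–Nikodym weights. The resulting estimator is unbiased, and a one-sample $t$-interval around it is asymptotically exact.

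## 1 Introduction

In a two-stage experiment (Hudgens and Halloran, 2008), each of $n$ clusters is assigned one of two policies, which then randomizes the treatments of its units. He and Tchetgen Tchetgen (2026) study these experiments under cross-cluster interference and characterize all unbiased local weights. Two of those weights matter here.

The inverse-probability-of-treatment (IPT) weight of Leung (2025) retains a unit only if all clusters meeting its neighborhood received the same policy. The marginal Radon–Nikodym (MRN) weight instead uses the likelihood ratio of the treatments that the neighbors actually received. The MRN weight has smaller variance unit by unit. It also wins in the simulations of He and Tchetgen Tchetgen, which add Erdős–Rényi ties to a spatial network. Yet their theory gives both estimators variance $O(1/n)$. The number $k$ of clusters meeting a neighborhood is absorbed into a constant, which can be exponential in $k$.

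Their identification results allow any law for the cluster-level assignment, and this suggests a question. *If each weight is paired with the cluster-level law that suits it best, is the advantage of MRN weights a constant or a rate, and can any other estimator do better?*

**Example 1.1 (Family ties across communities).** In a South African trial, Makofane et al. (2023) found that uptake of HIV testing depended on the treatment of relatives, who often lived in other communities. Suppose a planner maps these ties before a new trial, which compares no incentive with an incentive for half of the residents. The communities and the two policies are fixed, but the lottery over communities is not. If each resident has relatives in many communities, a conventional lottery leaves almost nobody with all relatives in one arm.

We show that the advantage is a rate and that MRN weights attain the best possible one. For the policies of Example 1.1, on a random network with $k$ ties per unit, the minimax mean squared errors are as follows.

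| Cluster-level law | Estimator | Order of the minimax risk |
|---|---|---|
| Bernoulli or complete | any | at least $\min\{1,e^{\Omega(k)}/n\}$ |
| any | IPT, or any rule using the same units | $k^2/(n\log k)$ |
| any | any | $k^{3/2}/(n\sqrt{\log k})$ |

The last rate has a simple explanation. Draw $s$ units and give one policy to every cluster that meets their neighborhoods. This covers a fraction $\eta\approx sk/n$ of the clusters, so a typical unit has about $\eta k$ ties in that arm. To estimate the mean under the other policy, IPT weighting can afford about $\log k$ such ties. However, a tie in the wrong arm is merely a random treatment with a different mean, and about $\sqrt{k\log k}$ of them can hide in the noise of $k$ ties. MRN weights exploit this. Our lower bound shows that no cluster-level law hides more.

## 2 Related works and contributions

He and Tchetgen Tchetgen (2026) supply our estimand and the MRN weight. They and Leung (2025) analyze estimators under given randomization schemes. Baird et al. (2018) optimize saturations under partial interference. Loomba and Eckles (2026) derive minimum-variance weights for transporting between Bernoulli policies. Without restrictions on the interactions within a neighborhood, the variance of those weights is exponential in the degree.

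The best general guarantees we know for optimized designs concern contrasts of two fixed exposures. The conflict graph design of Kandiros et al. (2024), adapted to clusters, gives order $k^2/n$ on our networks. Kandiros, Harshaw and Sävje (2026) develop a minimax theory for such contrasts and prove lower bounds with mixture priors. Karwa and Airoldi (2026) formulate minimax problems over restricted classes of designs. They give lower bounds through the number of relevant potential outcomes that one assignment can reveal, and study dose–response contrasts on random bipartite graphs. Our problem is a restricted-design problem in their sense, and Lemma 6.4 is a version of the counting arguments in these two papers. The new step in the lower bound is to find the count when neighborhoods need only look typical of a policy.

Assigning the neighborhoods of sampled units as blocks is also an existing idea. It underlies ego-cluster designs (Saint-Jacques et al., 2019; Liu, Hu and Zhang, 2026) and the lit-ball design of Karwa and Airoldi (2026). We push this construction past the point where uncontaminated units remain available for the other arm. The boundary that then appears is the one found for sparse mixtures by Ingster (1997) and Donoho and Jin (2004), in the general form of Cai and Wu (2014).

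Our contributions are the following.

(i) *The minimax rate of two-stage randomization.* We give matching bounds on random networks, uniformly over separated pairs of policies. They yield the exponent $3/2$ and a phase transition in household size.

(ii) *An unbiased optimal procedure.* Its variance bound is non-asymptotic and holds on every network that satisfies explicit degree and overlap conditions.

(iii) *Limits on alternatives.* IPT-type estimators lose a factor $\sqrt{k/\log k}$. When ties link households of two or more people, additional Bernoulli saturations do not remove the exponent $3/2$.

(iv) *Exact inference.* The optimal design admits asymptotically exact confidence intervals.

## 3 Setup and identification

There are $n$ clusters of $m$ units each, and $N=nm$. We write $i$ for clusters and $u,x$ for units. The treatment $W_u$ takes values in a finite set $\mathcal W$. The main case is $\mathcal W=\{0,1\}$. A unit may also be a household of $b$ people, with $\mathcal W=\{0,1\}^b$ and with their average outcome as its outcome.

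**Assumption 3.1 (Treatment mechanism).** The policies $\phi_0,\phi_1$ are laws on $\mathcal W^m$. Under $\phi_c$ every unit has the same marginal law $\nu_c$, and the total variation distance between $\nu_0$ and $\nu_1$ is at least $\delta>0$. The first stage draws $\mathbf C\in\{0,1\}^n$, possibly with auxiliary variables, from a law that may depend on the network. Given the first stage, the cluster vectors $\mathbf W_i\sim\phi_{C_i}$ are independent.

Both Bernoulli and complete randomization within clusters are covered.

**Assumption 3.2 (Neighborhood interference).** A known undirected network gives each unit a neighborhood $\mathcal N_u\ni u$. The outcome $Y_u=Y_u(\mathbf W_{\mathcal N_u})$ is an arbitrary fixed function with values in $[-1,1]$.

Let $K_u$ be the set of clusters meeting $\mathcal N_u$, and let $P_{\phi_c}$ be the law under which all clusters independently follow $\phi_c$. The estimand is the overall effect

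$$\tau=\bar Y(\phi_1)-\bar Y(\phi_0),\qquad \bar Y(\phi_c)=\frac1N\sum_u\mathbb E_{\phi_c}Y_u .$$

Define the minimax risk

$$R=\inf_{\text{first-stage law}}\ \inf_{\hat\tau}\ \sup_{Y}\ \mathbb E(\hat\tau-\tau)^2,$$

where $\hat\tau$ is any function of the assignment variables and the observed outcomes. We compare it with two restricted versions.

- In $R_{\mathrm{ws}}$, the estimator sees only the outcomes of *well-surrounded* units, those for which $C_i$ is constant over $i\in K_u$. This covers the IPT estimator and its Hájek variant.
- In $R_{\mathrm{std}}$, the first stage is i.i.d. Bernoulli or unstratified complete randomization, with any treated fraction.

To state the rate, let $\nu_{c,\eta}=(1-\eta)\nu_c+\eta\nu_{1-c}$ and

$$\chi_c(\eta)=\sum_w\frac{\nu_c(w)^2}{\nu_{c,\eta}(w)}-1=\eta^2\sum_w\frac{(\nu_1(w)-\nu_0(w))^2}{\nu_{c,\eta}(w)},$$

with $0/0=0$. This is the variance of the MRN weight for a single tie that falls in the wrong arm with probability $\eta$. The function $\chi_c$ is convex and vanishes at $0$. The Cauchy–Schwarz inequality and the bound $\nu_{c,\eta}\ge(1-\eta)\nu_c$ give

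$$4\delta^2\eta^2\le\chi_c(\eta)\le 2\eta\qquad(0\le\eta\le 1/2).$$

For large $k$ there is therefore a unique $\eta_c$ with $k\chi_c(\eta_c)=\log k$. We put $\eta_*=\max(\eta_0,\eta_1)$, so that

$$\frac{\log k}{2k}\le\eta_*\le\frac1{2\delta}\sqrt{\frac{\log k}{k}}. \tag{3.1}$$

Up to a logarithmic factor, $\eta_c$ is the smallest contamination at which $k$ draws from $\nu_{c,\eta}$ can be distinguished from $k$ draws from $\nu_c$. When discussing the design below, we label the arms so that $\eta_*=\eta_0$.

The **seeded design** draws seeds $U_1,\dots,U_s$ independently and uniformly from the units. Clusters in $\mathcal A=K_{U_1}\cup\dots\cup K_{U_s}$ receive $\phi_1$, and all others receive $\phi_0$. The estimator is $\hat\tau=\hat\tau_1-\hat\tau_0$, where

$$\hat\tau_1=\frac1s\sum_{j=1}^sY_{U_j},\qquad \hat\tau_0=\frac1N\sum_u\alpha_uY_u,\qquad \alpha_u=\frac{dP_{\phi_0}(\mathbf W_{\mathcal N_u})}{dP(\mathbf W_{\mathcal N_u})}.$$

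Thus $\alpha_u$ is the MRN weight. We set it to zero outside the support of $P_{\phi_0}$. Replacing it by $1\{\mathcal A\cap K_u=\varnothing\}/P(\mathcal A\cap K_u=\varnothing)$ defines $\hat\tau_0^{\mathrm{IPT}}$.

**Proposition 3.3 (Unbiased identification).** Suppose every $K_u$ is disjoint from some $K_x$. Then $\hat\tau_1$ is unbiased for $\bar Y(\phi_1)$, and $\hat\tau_0$ and $\hat\tau_0^{\mathrm{IPT}}$ are unbiased for $\bar Y(\phi_0)$.

**Remark 3.4.** Let $U$ denote a uniformly drawn unit, and let $\phi_c(w_i)$ be the probability under $\phi_c$ of the part of $w$ lying in cluster $i$. The denominator of $\alpha_u$ at $w$ is

$$\sum_{S\subseteq K_u}P(K_U\cap S=\varnothing)^s\prod_{i\in S}\{\phi_0(w_i)-\phi_1(w_i)\}\prod_{i\in K_u\setminus S}\phi_1(w_i).$$

We make no claim about the cost of evaluating this sum for large $k$.

## 4 Estimation and minimax properties

### 4.1 Upper bounds on a given network

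Let $\mathcal E_u$ be the set of units $x$ such that the clusters in $K_x$ together contain at least two members of $\mathcal N_u$. Put $o_{ux}=|K_u\cap K_x|\,1\{x\in\mathcal E_u\}$.

**Assumption 4.1 (Scattered interference).** For an integer $k$ and a constant $L\ge1$, the following hold for every unit $u$ and cluster $i$.

(i) $|K_u|\le Lk$ and $P(i\in K_U)\le Lk/n$.

(ii) $N^{-1}\sum_xo_{ux}\le Lk/n$ and $N^{-1}\sum_xo_{xu}\le Lk/n$.

Part (i) is the cluster-level complexity condition of He and Tchetgen Tchetgen (2026), with its constant made explicit. Part (ii) says that neighborhoods seldom overlap in more than one tie. It leaves room for arbitrary interference within a unit's own cluster.

Let $\lambda$ be the smallest number such that

$$\operatorname{Var}\Big(\sum_{i\in K_U}z_i\Big)\le\lambda\,\frac kn\,\|z\|^2\qquad\text{for all }z\in\mathbb R^n .$$

Part (i) and the Cauchy–Schwarz inequality give $\lambda\le L^2k$. A bounded $\lambda$ is an expansion property.

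**Theorem 4.2 (Variance of the seeded design).** Suppose Assumptions 3.1, 3.2 and 4.1 hold, with $k\ge32L^2$ and $n\ge k^4$. Let $\eta=Lsk/n$ lie in $[1/(4k),1/2]$, and write $\chi=\chi_0(\eta)$. Then, for a constant $B$ depending only on $L$,

$$\operatorname{Var}\hat\tau_1\le\frac2s,\qquad 
\operatorname{Var}\hat\tau_0\le\frac Bs(\eta+\lambda\chi)e^{Bk\chi},\qquad 
\operatorname{Var}\hat\tau_0^{\mathrm{IPT}}\le\frac Bs(1+\lambda)\eta\,e^{Bk\eta}.$$

The exponent is $k\chi$ for MRN weights and $k\eta$ for IPT weights. When $\nu_1/\nu_0$ is bounded, $\chi$ has order $\eta^2$.

**Corollary 4.3 (Choice of the number of seeds).** Suppose Assumptions 3.1, 3.2 and 4.1 hold, $n\ge k^4$, and $k$ is large in terms of $L$ and $\delta$. Implied constants depend only on $L$ and $\delta$.

(i) If $\nu_1\le\Gamma\nu_0$, then some $s$ gives $\operatorname{Var}\hat\tau\lesssim\sqrt\Gamma\,k^{3/2}/n$.

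(ii) If $\lambda\le L$ and $s=\lfloor\eta_*n/(8BLk)\rfloor$, then $\operatorname{Var}\hat\tau\lesssim k/(n\eta_*)$ and $s\operatorname{Var}\hat\tau_0\lesssim k^{-1/4}$.

(iii) If $\lambda\le L$, then $R_{\mathrm{ws}}\lesssim k^2/(n\log k)$.

### 4.2 Minimax rates on random networks

Define a random network as follows. Join each pair of units independently with probability $k/N$. Remove all these ties from every unit that has more than $2k$ of them. Then add arbitrary ties within clusters. The removal step matters only when $k=O(\log N)$, and it lets us include bounded $k$.

**Theorem 4.4 (Minimax rates).** Fix $\delta,\beta>0$. There is a $k_0$ with the following property. If $k\ge k_0$, $n\ge k^4$ and $m\le k^\beta$, then with probability at least $1-1/k$ over the random ties, for all policies satisfying Assumption 3.1,

$$\text{(i)}\ \ R\asymp\frac{k}{n\eta_*},\qquad\text{(ii)}\ \ R_{\mathrm{ws}}\asymp\frac{k^2}{n\log k},\qquad\text{(iii)}\ \ R_{\mathrm{std}}\gtrsim\min\Big\{1,\frac{e^{ak}}n\Big\}.$$

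The constant $a>0$ and the implied constants depend only on $\delta$ and $\beta$. The rate in (i) is attained by the seeded design with the unbiased estimator $\hat\tau$.

**Corollary 4.5 (Explicit rates).** The following hold on the event of Theorem 4.4.

(i) Let $\nu_c=\mathrm{Bernoulli}(p_c)$ and $\omega=\max_cp_c(1-p_c)$. Then

$$R\asymp\frac{k^2}{n\big(\sqrt{\omega k\log k}+\log k\big)}.$$

(ii) Let $\nu_c=\mathrm{Bernoulli}(p_c)^{\otimes b}$, with fixed $0<p_0<p_1<1$. If $k\to\infty$ and $b/\log k\to\gamma\in[0,\infty)$, then $nR=k^{1+e(\gamma)+o(1)}$, where

$$e(\gamma)=\min_{c\in\{0,1\}}\ \min_{1\le r\le2}\frac{1+\gamma\Lambda_c(r)}{r},\qquad \Lambda_c(r)=\log\big\{p_{1-c}^{\,r}p_c^{1-r}+(1-p_{1-c})^r(1-p_c)^{1-r}\big\}.$$

The function $e$ is continuous, with $e(0)=1/2$. It reaches $1$ at the reciprocal of the smaller Kullback–Leibler divergence between the two Bernoulli laws. Beyond that household size, MRN weights no longer improve the exponent. Substituting the Gaussian analogue $\gamma\Lambda_c(r)=r(r-1)\rho$ gives $1/2+\rho$ for $\rho\le1/4$ and $1-(1-\sqrt\rho)^2$ for $1/4\le\rho\le1$. This is the Ingster–Donoho–Jin boundary.

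**Remark 4.6.** For the policies of Example 1.1, which are also those simulated by He and Tchetgen Tchetgen (2026), $\omega=1/4$. The arm with the larger $\eta_c$ is the incentive arm. The optimal design therefore gives the *pure control* policy to the neighborhoods of the seeds. These make up a fraction of order $\sqrt{\log k/k}$ of the clusters.

Experiments often use more than two saturations. Once ties come in pairs, this does not remove the exponent $3/2$.

**Theorem 4.7 (Additional saturations).** Let units be households of $b\ge2$ people. Let $\phi_c$ treat people independently with probability $p_c$, where $p_1-p_0\ge\delta$. Allow the first stage to draw saturations $(q_1,\dots,q_n)\in[0,1]^n$ from any law, after which people in cluster $i$ are treated independently with probability $q_i$. On the event of Theorem 4.4, every such design and every estimator have worst-case risk

$$\gtrsim \frac{k^{3/2}}{n\sqrt{\log k}}.$$

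Suppose $b,p_0,p_1$ are fixed and some $p_c$ lies in $(0,1)$. Then one of the likelihood ratios between $\nu_0$ and $\nu_1$ is bounded, so $\eta_*\asymp\sqrt{\log k/k}$. Two arms are then already optimal among all these designs.

**Remark 4.8 (Scope).** The lower bounds concern the random network above. Networks with more structure can be easier. We do not determine sharp constants or treat clusters larger than a power of $k$. Theorem 4.7 makes no claim for $b=1$.

## 5 Inference

Under the design of Corollary 4.3(ii), the error of $\hat\tau_0$ is negligible next to that of $\hat\tau_1$. Inference therefore reduces to simple random sampling. Let $\hat\sigma^2$ be the sample variance of $Y_{U_1},\dots,Y_{U_s}$, and let

$$\sigma^2=\frac1N\sum_u\mathbb E_{\phi_1}\{Y_u-\bar Y(\phi_1)\}^2 .$$

**Theorem 5.1 (Asymptotically exact intervals).** Consider a sequence of experiments as in Corollary 4.3(ii), with $L$ and $\delta$ fixed, $k\to\infty$, and $\sigma^2$ bounded away from zero. Then

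$$\sqrt s\,(\hat\tau-\tau)/\hat\sigma\Rightarrow\mathcal N(0,1).$$

The usual interval $\hat\tau\pm z\hat\sigma/\sqrt s$ thus has its nominal coverage in the limit. No network kernel is needed, and neither is the cross-cluster sparsity condition used for variance estimation by He and Tchetgen Tchetgen (2026).

## 6 Proof

Auxiliary lemmas are stated where they are used and proved in Section 6.5.

### 6.1 Proof of identification theory

**Proof of Proposition 3.3.** Draw $\mathbf W^{(1)}\sim P_{\phi_1}$ and $\mathbf W^{(0)}\sim P_{\phi_0}$, independently of each other and of the seeds. Using the first on $\mathcal A$ and the second elsewhere reproduces the design. With $y_u=Y_u(\mathbf W^{(1)}_{\mathcal N_u})$, we have

$$Y_{U_j}=y_{U_j}\qquad(j=1,\dots,s). \tag{6.1}$$

Given $\mathbf W^{(1)}$, the seed outcomes are thus i.i.d. draws from the list $(y_u)$. This proves the first claim.

The event $\mathcal A\cap K_u=\varnothing$ has positive probability. Given this event, $\mathbf W_{\mathcal N_u}$ has its $P_{\phi_0}$ law. Hence the IPT weight is unbiased and $\alpha_u$ exists. The weight $\alpha_u$ is unbiased by change of measure. ∎

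### 6.2 Proof of the upper bounds

In this subsection and its lemmas, the hypotheses of Theorem 4.2 are in force. Implied constants depend only on $L$, except in the proof of Corollary 4.3.

Let $K_u^1$ be the set of clusters containing exactly one member of $\mathcal N_u$. For $i\in K_u^1$, put

$$\pi_{ui}=P(K_U\cap K_u=\{i\}),\qquad \eta_{ui}=1-e^{-s\pi_{ui}}\le\eta .$$

If $x\notin\mathcal E_u$, then $K_x\cap K_u$ is empty or consists of one cluster in $K_u^1$. Therefore

$$\kappa_u:=P(K_U\cap K_u\ne\varnothing)=\sum_{i\in K_u^1}\pi_{ui}+P(U\in\mathcal E_u)\le\frac{L^2k^2}n\le\frac12,\qquad sP(U\in\mathcal E_u)\le\eta. \tag{6.2}$$

In particular, Proposition 3.3 applies.

Let $\mathcal A'=\bigcup_{j<s}K_{U_j}$. The last seed misses $K_u$ with probability at least $1/2$. So for every nonnegative function $h$,

$$\mathbb Eh(\mathcal A'\cap K_u)\le2\,\mathbb Eh(\mathcal A\cap K_u). \tag{6.3}$$

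For a set $\mathcal B$ of clusters, let $\mathbb E_{\mathcal B}$ denote expectation when the clusters in $\mathcal B$ follow $\phi_1$ and the others follow $\phi_0$.

**Lemma 6.1 (Independent clusters).** If $Z_1,\dots,Z_n$ are independent and $f_u$ is a function of $(Z_i)_{i\in K_u}$, then $\operatorname{Var}(N^{-1}\sum_uf_u)\le(Lk/n)\,N^{-1}\sum_u\operatorname{Var}f_u$.

**Lemma 6.2 (Comparison with independent arms).** For every $S\subseteq K_u^1$,

$$P(\mathcal A\cap K_u=S)\gtrsim\prod_{i\in S}\eta_{ui}\prod_{i\in K_u^1\setminus S}(1-\eta_{ui}).$$

**Lemma 6.3 (Variance under seeding).** Let $f_u=f_u(\mathbf W_{\mathcal N_u},\mathcal A\cap K_u)$. Define

$$g_u(\mathcal B)=\mathbb E_{\mathcal B}f_u(\mathbf W_{\mathcal N_u},\mathcal B\cap K_u),\qquad \partial_ig_u(\mathcal B)=g_u(\mathcal B\cup\{i\})-g_u(\mathcal B).$$

Suppose that $\mathbb Ef_u^4\le M^2$ and $\mathbb E\sum_{i\in K_u^1}\{\partial_ig_u(\mathcal A')\}^2\le D$ for every $u$. Then

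$$\operatorname{Var}\Big(\frac1N\sum_uf_u\Big)\lesssim\frac1s\{\eta M+(1+\lambda)\eta^2D\}.$$

**Proof of Theorem 4.2.** By (6.1) and Lemma 6.1, $\operatorname{Var}\hat\tau_1\le1/s+Lk/n\le2/s$.

The IPT weight is at most $(1-\kappa_u)^{-s}\le e^{2s\kappa_u}\le e^{2Lk\eta}$. Lemma 6.3 therefore applies with $M=e^{4Lk\eta}$ and $D=LkM$, which gives the IPT bound.

For the MRN bound, take $f_u=\alpha_uY_u$. We bound $M$ and $D$ in turn.

*Step 1: the moment bound.* Sum Lemma 6.2 over $S$. The law of $\mathbf W_{\mathcal N_u}$ then dominates a constant multiple of the product law that uses $\nu_{0,\eta_{ui}}$ for $i\in K_u^1$ and $\phi_0$ in the remaining clusters. Hence

$$\alpha_u\lesssim\prod_{i\in K_u^1}\rho_i,\qquad \rho_i=\nu_0/\nu_{0,\eta_{ui}}\in[0,2].$$

On $[0,2]$ we have $\rho^4\le1+4(\rho-1)+24(\rho-1)^2$. Under $\nu_{0,\eta_{ui}}$, the ratio $\rho_i$ has mean $1$ and variance $\chi_0(\eta_{ui})\le\chi$. Consequently

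$$\mathbb E\alpha_u^4=\mathbb E_{\phi_0}\alpha_u^3\lesssim\prod_i\mathbb E_{\nu_{0,\eta_{ui}}}\rho_i^4\le(1+24\chi)^{Lk}.$$

We may thus take $M\lesssim e^{12Lk\chi}$ with $\mathbb E\alpha_u^4\le M^2$.

*Step 2: the effect of switching one cluster.* Fix $\mathcal B$ and $i\in K_u^1\setminus\mathcal B$. For $i\in\mathcal B$ the difference $\partial_ig_u(\mathcal B)$ is zero. Let $F_i(w)$ be the $\mathbb E_{\mathcal B}$-mean of $f_u$ when the single member of $\mathcal N_u$ in cluster $i$ is given treatment $w$. Then

$$\partial_ig_u(\mathcal B)=\sum_w\{\nu_1(w)-\nu_0(w)\}\{F_i(w)-g_u(\mathcal B)\}.$$

Split this sum according to the set $\mathcal T=\{w:\eta\nu_1(w)>\nu_0(w)\}$.

Outside $\mathcal T$ we have $\nu_{0,\eta}\le2\nu_0$. By the Cauchy–Schwarz inequality, the square of this part is at most $2\chi\eta^{-2}\operatorname{Var}_{\nu_0}F_i$. The variables $F_i-g_u(\mathcal B)$ are projections of $f_u$ onto independent coordinates, so $\sum_i\operatorname{Var}_{\nu_0}F_i\le\mathbb E_{\mathcal B}\alpha_u^2$.

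On $\mathcal T$ we have $\nu_{0,\eta}\le2\eta\nu_1$ and $\nu_1-\nu_0\ge\nu_1/2$. The definition of $\chi$ then gives

$$\sum_{w\in\mathcal T}\{\nu_1(w)-\nu_0(w)\}\le4\chi/\eta .$$

To bound $F_i$ on $\mathcal T$, note that on the support of $P_{\phi_0}$,

$$\frac1{\alpha_u(w)}=\mathbb E\prod_{i'\in\mathcal A\cap K_u}\frac{\phi_1(w_{i'})}{\phi_0(w_{i'})}.$$

So $\alpha_u$ is nonincreasing in each likelihood ratio. With the other coordinates fixed, its value at any $w\in\mathcal T$ is at most its value at any $w'\notin\mathcal T$ with $\nu_0(w')>0$. This also holds outside the support, where $\alpha_u=0$. Since $\nu_0(\mathcal T)\le\eta\le1/2$, it follows that $|F_i(w)|\le2\,\mathbb E_{\mathcal B}\alpha_u$ for $w\in\mathcal T$. The part of the sum over $\mathcal T$ is therefore at most $12(\chi/\eta)\,\mathbb E_{\mathcal B}\alpha_u$ in absolute value.

Adding over at most $Lk$ clusters gives

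$$\sum_{i\in K_u^1}\{\partial_ig_u(\mathcal B)\}^2\le\frac{\chi}{\eta^2}(4+288Lk\chi)\,\mathbb E_{\mathcal B}\alpha_u^2 .$$

Set $\mathcal B=\mathcal A'$ and apply (6.3). We may then take $D\lesssim\chi\eta^{-2}(1+k\chi)M$. Lemma 6.3 and the bound $\chi\le2\eta$ finish the proof. ∎

**Proof of Corollary 4.3.** Assume without loss of generality that $B\ge1$. In each case below, $s\ge1$ is obtained by rounding down, which changes $\eta$ by at most a factor of two.

For (i), let $k\chi_0(\eta^\circ)=1$ and $s=\lfloor\eta^\circ n/(Lk)\rfloor$. Then $\eta^\circ\ge1/(2k)$, $k\chi\le1$ and $\lambda\chi\le L^2$. Theorem 4.2 gives $\operatorname{Var}\hat\tau\lesssim1/s$. Since $\chi_0(\eta^\circ)\le2\Gamma(\eta^\circ)^2$, we have $\eta^\circ\ge(2\Gamma k)^{-1/2}$.

For (ii), convexity gives $k\chi\le(\log k)/(8B)$. By (3.1), $s\operatorname{Var}\hat\tau_0\lesssim\eta_*k^{1/8}\lesssim k^{-1/4}$.

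For (iii), take $s=\lfloor n\log k/(8BLk^2)\rfloor$ and use $\hat\tau_1-\hat\tau_0^{\mathrm{IPT}}$. This estimator involves only well-surrounded units, and its variance is $\lesssim1/s$. ∎

### 6.3 Proof of the minimax rates

From here on, constants depend on $\delta$ and $\beta$, and $k$ is sufficiently large.

**Lemma 6.4 (Few informative units).** Let $\mathcal U$ be a set of at least $N/4$ units. For $u\in\mathcal U$ and $c\in\{0,1\}$, let $F_u^c$ be an event determined by $\mathbf W_{\mathcal N_u}$, with

$$P_{\phi_c}(F_u^c)-P_{\phi_{1-c}}(F_u^c)\ge1/4 .$$

Let $V_c$ count the units of $\mathcal U$ for which $F_u^c$ occurs and whose outcome the estimator is allowed to see. Suppose a design satisfies $P(\min_cV_c\le t)\ge1/2$, where $1\le t\le N/8$. Then every estimator has worst-case risk at least $2^{-14}/t$.

**Lemma 6.5 (The random network is scattered).** With probability at least $1-1/(2k)$, Assumption 4.1 holds and $\lambda\le L$, for some $L$ depending only on $\beta$.

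**Lemma 6.6 (Unavoidable contamination).** With probability at least $1-1/(2k)$, there is a set $\mathcal U$ of at least $N/4$ units with the following properties.

(i) Each $u\in\mathcal U$ has $d_u\in[k/8,2k]$ designated neighbors, called its *links*, which lie in distinct clusters.

(ii) Let $\mathbf C\in\{0,1\}^n$ and $(\beta+3)(\log k)/k\le\eta\le10^{-3}$ be arbitrary. Let $S_c(\eta)$ be the set of $u\in\mathcal U$ having fewer than $\eta d_u$ links in clusters labeled $1-c$. Then

$$\min_c|S_c(\eta)|\le800\,\eta n/k .$$

**Proof of Theorem 4.4.** Work on the events of Lemmas 6.5 and 6.6. The upper bounds follow from Corollary 4.3.

*Step 1: events that detect contamination.* For $0<\eta\le1/2$, define

$$F_u^c=\Big\{\prod_v\nu_{c,\eta}(W_v)\le2\prod_v\nu_c(W_v)\Big\},$$

where the products run over the links $v$ of $u$. Markov's inequality gives $P_{\phi_c}(F_u^c)\ge1/2$.

Let $A_0$ and $A_1$ be the means of $\sqrt{\nu_c/\nu_{c,\eta}}$ under $\nu_c$ and $\nu_{1-c}$, respectively. Then

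$$(1-\eta)A_0+\eta A_1=\sum_w\sqrt{\nu_c(w)\nu_{c,\eta}(w)}=:1-h .$$

Jensen's inequality gives $A_0\ge1$, and hence $A_1\le1$. Since $\nu_c\le2\nu_{c,\eta}$,

$$\chi_c(\eta)\le(1+\sqrt2)^2\sum_w\big(\sqrt{\nu_c(w)}-\sqrt{\nu_{c,\eta}(w)}\big)^2\le12h .$$

Suppose $j\ge\eta d_u$ links of $u$ lie in arm $1-c$. Given the first stage, the treatments of the links are independent. Markov's inequality and the arithmetic–geometric mean inequality yield

$$P(F_u^c\mid\text{first stage})\le\sqrt2\,A_0^{d_u-j}A_1^{j}\le\sqrt2\,(A_0^{1-\eta}A_1^{\eta})^{d_u}\le\sqrt2\,(1-h)^{d_u}\le\sqrt2\,e^{-k\chi_c(\eta)/96}. \tag{6.4}$$

The same bound applies to $P_{\phi_{1-c}}(F_u^c)$.

*Step 2: part (i).* Take $\eta=96(\beta+3)\eta_*$. By (3.1), it lies in the range of Lemma 6.6. Convexity gives $k\chi_c(\eta)\ge96(\beta+3)\log k$ for both values of $c$. So (6.4) is at most $k^{-\beta-2}$, and the events satisfy the hypothesis of Lemma 6.4.

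Let $V'$ count the pairs $(u,c)$ with $u\in\mathcal U\setminus S_c(\eta)$ for which $F_u^c$ occurs. Then $\mathbb EV'\le2Nk^{-\beta-2}\le2n/k^2$. With probability at least $1/2$, therefore,

$$\min_cV_c\le\min_c|S_c(\eta)|+V'\le804\,\eta n/k .$$

Lemma 6.4 gives risk $\gtrsim k/(n\eta_*)$ for every first-stage law.

*Step 3: part (ii).* Keep the same events, and let $\eta'=(\beta+3)(\log k)/k$. A well-surrounded unit of $\mathcal U$ has all its links in one arm. If that arm is $c$, the unit belongs to $S_c(\eta')$. Otherwise (6.4) applies to $F_u^c$. The count in Step 2 now gives $\min_cV_c\le804\,\eta'n/k$ with probability at least $1/2$, and Lemma 6.4 gives the bound.

*Step 4: part (iii).* Define the events with $\eta=1/4$, so that $\chi_c(\eta)\ge\delta^2/4$. Choose $c$ so that each cluster receives arm $1-c$ with probability at least $1/2$. Hoeffding's (1963) inequality holds with or without replacement. It shows that at least a quarter of the links of $u$ lie in arm $1-c$, except with probability $e^{-k/64}$.

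By (6.4), $\mathbb EV_c\le Ne^{-2ak}$ for some $a>0$. Apply Lemma 6.4 with $t=\max\{1,2Ne^{-2ak}\}$, and use $m\le k^\beta\le e^{ak}$. ∎

**Proof of Corollary 4.5.** For (i), put $p=(1-\eta)p_c+\eta p_{1-c}$. Then

$$\chi_c(\eta)=\frac{\eta^2(p_1-p_0)^2}{p(1-p)},\qquad p(1-p)\asymp p_c(1-p_c)+\eta\quad(\eta\le1/2).$$

Hence $\eta_*\asymp\sqrt{\omega(\log k)/k}+(\log k)/k$.

For (ii), let $\ell=\nu_{1-c}/\nu_c$ and $\Psi=\mathbb E_{\nu_c}\min(\eta^2\ell^2,\eta\ell)$. We have

$$\chi_c(\eta)=\eta^2\,\mathbb E_{\nu_c}\frac{(\ell-1)^2}{1-\eta+\eta\ell},$$

and the denominator has order $\max(1,\eta\ell)$. Thus $\chi_c(\eta)+\eta^2\asymp\Psi+\eta^2$. Both $\chi_c(\eta)$ and $\Psi$ are $\gtrsim\eta^2$, the latter because $\min(\ell^2,\ell)\ge\ell-1/4$. So $\chi_c(\eta)\asymp\Psi$.

A household with treated fraction $q$ has $\log\ell=b\,l(q)$, where $l$ is affine. The usual binomial estimates give

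$$\log\Psi=\max_{0\le q\le1}\ \min_{1\le r\le2}\{r\log\eta+rb\,l(q)-b\,\mathrm{KL}(q\|p_c)\}+O(\log(b+1)).$$

The expression in braces is concave in $q$ and affine in $r$, so the extrema can be exchanged. Moreover, $\max_q\{r\,l(q)-\mathrm{KL}(q\|p_c)\}=\Lambda_c(r)$. Solving $k\chi_c(\eta_c)=\log k$ gives

$$-\log\eta_c=\min_{1\le r\le2}\frac{\log k+b\Lambda_c(r)}{r}+O(\log\log k).$$

Theorem 4.4(i) completes the proof. ∎

**Proof of Theorem 4.7.** Label cluster $i$ by $C_i=1\{q_i\ge(p_0+p_1)/2\}$. For a household treatment $w$, let

$$G_c(w)=(w_1-p_c)(w_2-p_c)\in[-1,1].$$

At saturation $q$, its mean is $(q-p_c)^2$. This is always nonnegative, and it is at least $\delta^2/4$ in clusters labeled $1-c$. Set

$$\eta=32\delta^{-2}\sqrt{(\beta+2)(\log k)/k},\qquad F_u^c=\Big\{\sum_vG_c(W_v)\le\eta\delta^2d_u/8\Big\},$$

where the sum runs over the links of $u$.

Under $P_{\phi_c}$ the sum has mean zero. If $u\notin S_c(\eta)$, its conditional mean given the first stage is at least $\eta\delta^2d_u/4$. The same lower bound on the mean holds under $P_{\phi_{1-c}}$. In each case, Hoeffding's inequality bounds the probability of falling on the other side of the threshold by

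$$\exp(-\eta^2\delta^4d_u/128)\le k^{-\beta-2}.$$

The count in Step 2 above and Lemma 6.4 give risk $\gtrsim k/(n\eta)$. ∎

### 6.4 Proof of the inference result

**Proof of Theorem 5.1.** Corollary 4.3(ii) gives $\sqrt s\{\hat\tau_0-\bar Y(\phi_0)\}\to0$ in mean square.

Now use (6.1). By Lemma 6.1, the mean and the mean square of the list $(y_u)$ each have variance at most $Lk/n=\eta/s=o(1/s)$. The list therefore has mean $\bar Y(\phi_1)+o_P(s^{-1/2})$ and variance $\sigma^2+o_P(1)$.

Given $\mathbf W^{(1)}$, the seed outcomes are bounded i.i.d. draws from this list, and $s\to\infty$. The Berry–Esseen theorem and Chebyshev's inequality, applied conditionally, give $\sqrt s\{\hat\tau_1-\bar Y(\phi_1)\}/\sigma\Rightarrow\mathcal N(0,1)$ and $\hat\sigma^2-\sigma^2=o_P(1)$. Slutsky's lemma concludes the proof. ∎

### 6.5 Proof of auxiliary lemmas

**Proof of Lemma 6.1.** Let $f_u-\mathbb Ef_u=\sum_{\varnothing\ne S\subseteq K_u}f_{u,S}$ be the Hoeffding decomposition. Components with different $S$ are orthogonal. Each nonempty $S$ is contained in at most $NLk/n$ of the sets $K_u$. Apply the Cauchy–Schwarz inequality to $\sum_uf_{u,S}$ and sum over $S$. ∎

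**Proof of Lemma 6.2.** The hypotheses give $k^2/(4L)\le s\le n/(2Lk)$. Fix counts $(j_i)_{i\in K_u^1}$ with total $j\le4Lk\le s/2$. Consider the event that, for each $i$, exactly $j_i$ seeds meet $K_u$ in $\{i\}$, while all other seeds miss $K_u$. Its probability is

$$\frac{s!}{(s-j)!}(1-\kappa_u)^{s-j}\prod_i\frac{\pi_{ui}^{j_i}}{j_i!}.$$

Compare this with the probability of the same counts for independent variables $J_i\sim\mathrm{Poisson}(s\pi_{ui})$. Use the inequalities $1-z\ge e^{-z-z^2}\ge e^{-2z}$ on $[0,1/2]$, together with (6.2). The ratio of the two probabilities is at least

$$\exp\{-j^2/s-s\kappa_u^2-sP(U\in\mathcal E_u)\}\ge\exp(-64L^3-L^3-1).$$

The event $\{i:J_i>0\}=S$ has the probability shown on the right side of the lemma. Given this event, $\sum_iJ_i$ has mean at most $\sum_{i\in S}(1+s\pi_{ui})\le2Lk$. It is therefore at most $4Lk$ with conditional probability at least $1/2$. Summing over the corresponding counts proves the lemma. ∎

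**Proof of Lemma 6.3.** By Lemma 6.1, the expected conditional variance given the seeds is at most $(Lk/n)M=\eta M/s$.

It remains to bound the variance of $G(\mathcal A)=N^{-1}\sum_ug_u(\mathcal A)$. The Efron–Stein (1981) inequality gives

$$\operatorname{Var}G(\mathcal A)\le s\,\mathbb E\operatorname{Var}\{G(\mathcal A'\cup K_{U_s})\mid\mathcal A'\}.$$

Abbreviate $\partial_ig_u=\partial_ig_u(\mathcal A')$, and define

$$z_i=\frac1N\sum_{u:\,i\in K_u^1}\partial_ig_u,\qquad e_{ux}=g_u(\mathcal A'\cup K_x)-g_u(\mathcal A')-\sum_{i\in K_x\cap K_u^1}\partial_ig_u .$$

The remainder $e_{ux}$ vanishes unless $x\in\mathcal E_u$, and

$$G(\mathcal A'\cup K_x)-G(\mathcal A')=\sum_{i\in K_x}z_i+\frac1N\sum_ue_{ux}.$$

For the linear term, Assumption 4.1(i) and the Cauchy–Schwarz inequality give $\mathbb E\|z\|^2\le(Lk/n)D$. By the definition of $\lambda$, its contribution is at most a constant times

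$$s\lambda\,\frac kn\cdot\frac{Lk}n\,D\le\frac{\lambda\eta^2D}{s}.$$

For the remainder, apply the Cauchy–Schwarz inequality with weights $o_{ux}$. Assumption 4.1(ii) gives

$$\Big(\frac1N\sum_ue_{ux}\Big)^2\le\frac{Lk}{n}\cdot\frac3N\sum_u1\{x\in\mathcal E_u\}\Big[g_u(\mathcal A'\cup K_x)^2+g_u(\mathcal A')^2+\sum_{i\in K_u^1}(\partial_ig_u)^2\Big].$$

Put $x=U_s$, multiply by $s$, and take expectations. Let $J$ be the number of seeds in $\mathcal E_u$. It is binomial with mean at most $\eta\le1/2$, so $\mathbb EJ^2\le1$. By exchangeability of the seeds,

$$s\,\mathbb E[1\{U_s\in\mathcal E_u\}g_u(\mathcal A)^2]=\mathbb E[Jg_u(\mathcal A)^2]\le M .$$

The other two terms in the bracket are independent of $U_s$. By (6.2) and (6.3), they contribute at most $\eta(2M+D)$. The remainder thus contributes $\lesssim(\eta/s)(M+\eta D)$. ∎

**Proof of Lemma 6.4.** For some $c$ we have $P(V_c\le t)\ge1/4$. Set $Y_u=Z_u1_{F_u^c}$ for $u\in\mathcal U$, and $Y_u=0$ otherwise. Then

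$$\tau=\pm\frac1N\sum_{u\in\mathcal U}\mu_uZ_u,\qquad\mu_u\ge1/4 .$$

Place a prior on the outcomes. Let $\xi$ be a uniform sign. Given $\xi$, let the $Z_u$ be independent signs with mean $\xi\epsilon$, where $\epsilon^2=1/(2t)$.

Condition on an assignment with $V_c\le t$. The data reveal $Z_u$ only on a set $O$ of size $V_c$. Let $P_\pm$ be the laws of $Z_O$ given $\xi=\pm1$. By the Cauchy–Schwarz inequality,

$$\mathbb E\operatorname{Var}(\xi\mid Z_O)=\sum\frac{2P_+P_-}{P_++P_-}\ge\Big(\sum\sqrt{P_+P_-}\Big)^2=(1-\epsilon^2)^{|O|}\ge\frac12 .$$

Since $|\mathcal U\setminus O|\ge N/8$, the law of total variance gives

$$\operatorname{Var}(\tau\mid Z_O)\ge\operatorname{Var}(\xi\mid Z_O)\Big(\frac\epsilon N\sum_{u\in\mathcal U\setminus O}\mu_u\Big)^2\ge\frac{\epsilon^2}{1024}\operatorname{Var}(\xi\mid Z_O).$$

The Bayes risk, and hence the worst-case risk, is at least $2^{-14}/t$. ∎

**Proof of Lemma 6.5.** Call the random ties *original* before the removal step and *retained* after it. Every unit retains at most $2k$ ties. Hence $|K_u|\le3k$, and each cluster belongs to at most $3km$ of the sets $K_x$. This gives Assumption 4.1(i). Note also that $N\le n^{1+\beta/4}$.

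*Repeated clusters.* Let $\Delta_u$ be the number of retained ties of $u$, plus one, minus $|K_u|$. Removing ties cannot increase this quantity. Given an original degree of at most $2k$, reveal the ties of $u$ one at a time. Each lands in its own cluster or in a previously visited cluster with probability at most $4k/n$. With $t=\lceil8+2\beta\rceil$,

$$P(\Delta_u\ge t)\le(8k^2/n)^t\le n^{-t/4}\le N^{-2}.$$

*Overlaps.* Condition on the original ties of $u$. Let $V_u$ consist of the units in the cluster of $u$ and, if $u$ has at most $2k$ original ties, in the clusters those ties reach. Then $|V_u|\le3km$, and $V_u$ contains every cluster of $K_u$.

Let $T_u$ count the original ties inside $V_u\setminus\{u\}$. For $x\notin V_u$, let $D_x$ count the original ties from $x$ to $V_u\setminus\{u\}$. These variables are independent binomials. Their means satisfy $\mathbb ET_u\le5k^3m/n$ and $\mathbb ED_x\le\mu:=3k^2/n$. Put

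$$\Sigma_u=2T_u+\sum_{x\notin V_u}D_x1\{D_x\ge2\}.$$

Take $e^\theta=n^{1/8}$. Using $P(D_x=j)\le\mu^j/j!$ and $k^3\le n^{3/4}$, we obtain

$$\mathbb Ee^{\theta\Sigma_u}\le\exp\{5k^3mn^{-3/4}+N(\mu e^\theta)^2\}\le e^{14km}.$$

Hence $P(\Sigma_u\ge16km)\le(e^{14}n^{-2})^{km}\le N^{-2}$.

Call $x$ *exceptional* if $x\in V_u$ or $D_x\ge2$. Outside the event just bounded, the sum of $|K_x\cap K_u|$ over exceptional units is at most

$$|V_u|+4k+\Sigma_u\le23km .$$

Every $x$ with $u\in\mathcal E_x$ is exceptional, so $\sum_xo_{xu}\le23km$.

If $x\in\mathcal E_u$ is not exceptional, then $|K_x\cap K_u|=1$, and the shared cluster contains at least two members of $\mathcal N_u$. There are at most $1+\Delta_u$ such clusters. So $\sum_xo_{ux}\le23km+3km(1+\Delta_u)$. A union bound over $u$ gives Assumption 4.1(ii).

*Expansion.* We use Theorem 1.1 of Le, Levina and Vershynin (2017). For an Erdős–Rényi graph on $N$ vertices with edge probability $k/N$, it gives the following with probability at least $1-1/N$. If edges incident to any set of at most $10N/k$ vertices are deleted, and the resulting maximum degree is $d'$, then the resulting adjacency matrix is within $O(\sqrt k+\sqrt{d'})$ of the original expected adjacency matrix in operator norm.

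The expected number of units with more than $2k$ ties is at most $Ne^{-k/3}$. So, except with probability $1/N+ke^{-k/3}$, the adjacency matrix $\mathbf G$ of the retained ties satisfies

$$\|\mathbf G-(k/N)\mathbf 1\mathbf 1^\top\|\lesssim\sqrt k .$$

Let $\mathbf P$ be the $N\times n$ cluster membership matrix, so that $\|\mathbf P\|=\sqrt m$. Let $\mathbf Q_{xi}=1\{i\in K_x\}$. The matrix $\mathbf G\mathbf P+\mathbf P-\mathbf Q$ is entrywise nonnegative. Its row sums are $\Delta_x\le t$, and its column sums are at most $3km$. Its norm is therefore at most $\sqrt{3tkm}$, and

$$\|\mathbf Q-(k/N)\mathbf 1\mathbf 1^\top\mathbf P\|^2\lesssim km .$$

Since $\mathbf 1\mathbf 1^\top\mathbf Pz$ is a constant vector, $\operatorname{Var}((\mathbf Qz)_U)\lesssim(km/N)\|z\|^2$. Thus $\lambda\lesssim1$. The total failure probability is at most $3/N+ke^{-k/3}\le1/(2k)$. ∎

**Proof of Lemma 6.6.** Let $\mathcal U_0$ consist of the units in the first $\lfloor n/2\rfloor$ clusters. For $u\in\mathcal U_0$ and each of the other $n'=\lceil n/2\rceil$ clusters $i$, let $X_{ui}$ indicate an original tie from $u$ into $i$. These indicators are i.i.d. with mean

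$$q=1-(1-k/N)^m\in[k/(2n),\,k/n].$$

Designate one such neighbor as a link whenever $X_{ui}=1$, and let $d_u=\sum_iX_{ui}$. Let $\mathcal U$ consist of the units of $\mathcal U_0$ that have $d_u\ge k/8$ and lose no tie in the removal step.

By Chernoff's bound and a union bound over its neighbors, each unit of $\mathcal U_0$ is excluded with probability $e^{-\Omega(k)}$. Markov's inequality then gives $|\mathcal U|\ge N/4$, except with probability $e^{-\Omega(k)}$. This proves (i).

For (ii), let $j=\lceil2k\eta\rceil$ and $t=\lceil256jn/k^2\rceil$. Then

$$t\le800\,\eta n/k,\qquad tq\le1,\qquad\log(eN/t)\le j .$$

Fix two disjoint subsets of $\mathcal U_0$, each of size $t$. The number of clusters linked to both is binomial, with mean

$$n'\{1-(1-q)^t\}^2\ge n't^2q^2/4\ge8tj .$$

By Chernoff's bound, this number is at most $2tj$ with probability at most $e^{-9tj/4}$. There are at most $(eN/t)^{2t}\le e^{2tj}$ pairs of subsets. Summing over the at most $k$ values of $j$, we find that, except with probability $ke^{-k^2}$, every such pair has more than $2tj$ clusters linked to both.

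Now take any $\mathbf C$. The sets $S_0(\eta)$ and $S_1(\eta)$ are disjoint because $\eta\le1/2$. Suppose both had at least $t$ elements, and choose $t$ from each. A cluster linked to both chosen sets has the wrong label for one of them, so it supplies a wrong-arm link to some chosen unit. Each of the $2t$ chosen units has at most $j$ wrong-arm links. At most $2tj$ clusters could then be linked to both sets, which is a contradiction. ∎
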